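\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\bits}{\{0,1\}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sd}{\mathbin{\triangle}}

\title{One Double Count Gives the Three-Token Rank Bound\\
for Kernel Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Why does a kernel-attention head need exponentially many features to choose
between two candidates?  Opazo proved that one normalized nonnegative head
solving Min-IP on three $m$-bit tokens has feature rank at least
$2^{m/10-6}$ for $m\ge168$, and at least $2^{(c_3-o(1))m}$ as $m$ grows,
where $c_3=1-\log_2(1+4^{-1/5})$.  We give an elementary one-page proof that
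the rank is at least $2^{c_3m}/40$ for every $m\ge1$, which implies both
bounds.  The proof compares attention denominators and then sums the squared
entries of one matrix in two ways.  It needs no error-correcting code,
entropy estimate, or singular value decomposition.  It also makes no use of
nonnegativity, so the bound holds for signed kernels.
\end{abstract}

\section{Introduction}

Kernel attention replaces the pairwise scores of a softmax layer by inner
products of feature vectors
\citep{katharopoulos2020,choromanski2021}.  The number of features
determines its cost, so it is natural to ask how many a basic comparison
takes.

\citet{opazo2026} studied this question for \emph{Min-IP}, in which each
Boolean token must report its smallest inner product with a token of the
sequence.  The main theorem of that paper is a sharp transition.  One
feature is enough for two tokens, but three tokens of $m$ bits need
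$2^{\Theta(m)}$ features.

The original proof shows that a correct kernel decays as the inner product
of query and key grows.  Correctness gives no such information when two
inner products differ by at most one.  The proof avoids these pairs by
restricting to a constant-weight code, and then applies a trace--Frobenius
rank inequality.  This is done twice.  A code of linear distance, analyzed
by entropy estimates, gives the finite bound.  A code of constant distance,
analyzed shell by shell, gives the asymptotic exponent.

We show that these pairs need not be avoided.  If the rows of a matrix are
unit vectors, then the largest squared entries of its columns sum to at most
its rank.  A few uncontrolled entries in each column are therefore harmless.
This lets us work with half of the Boolean cube and obtain both bounds from
one sum.

\paragraph{Contributions.}
\begin{itemize}
  \item A self-contained proof of the three-token theorem
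  \citep[Theorem~1]{opazo2026}.  The whole lower bound is in
  Appendix~\ref{app:lower}.
  \item Two strengthenings that require no further argument.  The exponent
  $c_3$ holds in every dimension with a constant prefactor, and the kernel
  may take both signs.
\end{itemize}

\section{Task and architecture}
\label{sec:setup}

\subsection{Min-IP}

We identify a token $x\in\bits^m$ with a subset of $[m]=\{1,\ldots,m\}$.
Its size is $|x|$, its complement is $x^c$, and $\sd$ denotes symmetric
difference.  The \emph{overlap} of two tokens is $\ip{x}{y}=|x\cap y|$.
On input $X=(x_1,\ldots,x_N)$, the target at position $i$ is
\[
  t_i(X)=\min_{1\le j\le N}\ip{x_i}{x_j}.
\]
Tokens may repeat.  A model is \emph{correct} on $X$ if its outputs satisfy
$|\widehat t_i(X)-t_i(X)|<1/2$ for all $i$.

\subsection{Normalized kernel attention}

A head with $r$ features has maps $\phi_Q,\phi_K:\bits^m\to\R^r$ and kernel
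$\alpha(x,y)=\ip{\phi_Q(x)}{\phi_K(y)}$.  It also has a value map $v$ into
a real space of any finite dimension, and readout coefficients
$\beta(x),w(x)$ that depend arbitrarily on the query $x$.  In exact
arithmetic, it outputs
\begin{equation}
  \widehat t_i(X)=\beta(x_i)+w(x_i)^\top a_i(X),
  \qquad
  a_i(X)=\frac{\sum_j\alpha(x_i,x_j)v(x_j)}{\sum_j\alpha(x_i,x_j)}.
  \label{eq:head}
\end{equation}
We require only that the denominator be nonzero on the inputs considered.
In particular, $r\ge1$.

The head is \emph{nonnegative} if $\alpha\ge0$ on all pairs of tokens.
This is the model of \citet{opazo2026}.  As there, $r^\star(m,n)$ is the
least $r$ for which some nonnegative head is correct on all inputs of
length at most $n$.

\section{The three-token separation}
\label{sec:rank}

The following statement contains Theorem~1 of \citet{opazo2026}.  Put
\[
  \theta=4^{-1/5},\qquad c_3=1-\log_2(1+\theta)\approx0.186.
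\]

\begin{theorem}[Three-token phase transition]
\label{thm:main}
Let $m\ge1$.  Then $r^\star(m,1)=r^\star(m,2)=1$.  Any head, nonnegative or
not, that is correct on all inputs of length exactly three has
\begin{equation}
  r\ \ge\ \frac{2^{c_3m}}{40}\ >\ 2^{m/10-6}.
  \label{eq:main}
\end{equation}
A head with $2^m$ positive features is correct at all lengths up to three.
Hence $r^\star(m,3)\le2^m$ and $r^\star(m,3)=2^{\Theta(m)}$.
\end{theorem}

The original proof reaches the exponent $c_3$ with a prefactor of order
$m^{-9}$.  At $m=168$, it certifies $r\ge2^{15}$, while
Equation~\eqref{eq:main} gives $r>2^{25}$.  The upper bounds use Opazo's
constructions, which we verify in Appendix~\ref{app:upper}.

\subsection{Why no code is needed}

We work with
\[
  D(x,y)=\alpha(x,x)+2\alpha(x,y),
\]
the denominator at query $x$ on input $(x,y,y)$.  This matrix has rank at
most $r+1$.  The prediction on $(x,y,z)$ is the average of the predictions
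on $(x,y,y)$ and $(x,z,z)$ with weights $D(x,y)$ and $D(x,z)$.  If $z$ has
much smaller overlap with $x$, then this average must lie close to the
prediction for $z$.  So $z$ must have the larger weight in absolute value,
whatever the signs are.  It follows that $|D(x,y)|$ decays like
$\theta^{\ip{x}{y}}$.

Now give each token $z$ the row $D(z^c,\cdot)$, and multiply column $y$ by
$\theta^{-|y|/2}$.  The scaling turns decay in overlap into decay in
Hamming distance.  Up to a constant, the squared entry at $y$ is at most
$\theta^{|y\sd z|}$ times the squared diagonal entry.  These factors sum to
$(1+\theta)^m$ over the cube, which explains the ratio
$2^m/(1+\theta)^m=2^{c_3m}$.

The decay estimate says nothing about $y$ when $|y\setminus z|\le1$.  However, if
we keep only tokens with at least $m/2$ ones, each column has at most
$(m+1)2^{m/2}$ such entries.  After the rows are scaled to unit length, we
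bound each of them by the largest entry in its column.  Since
$\sqrt2<1+\theta$, they affect only the constant in
Equation~\eqref{eq:main}.  Appendix~\ref{app:lower} gives the complete
argument.

\subsection{Other input settings}

The same count recovers two further results of \citet{opazo2026}.
Appendix~\ref{app:other} gives the changes.

\paragraph{Growing context.}
If $n=n(m)\to\infty$, a head correct on all inputs of length exactly $n$
has $r\ge2^{m-o(m)}$.  Here too the kernel may be signed.

\paragraph{Positions and causality.}
If denominators are positive, Equation~\eqref{eq:main} remains true when
all maps may depend on position.  Correctness is needed at only one fixed
position that sees all three tokens, such as the last position under a
causal mask.

\section{Related work}

The closest work is \citet{opazo2026}, which contains the only earlier
proof we know.  From it we take the three test inputs, the amplification in
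steps of five, the pairing of a query with its complement, and the upper
constructions.  The constant $c_3$ is also due to that paper.  Its lemmas
treat general lengths and errors, but every step in
Table~\ref{tab:compare} is already used there at length three.

\begin{table}[ht]
  \centering
  \caption{Steps in the two proofs of the three-token lower bound.}
  \label{tab:compare}
  \small
  \begin{tabular}{@{}p{0.19\textwidth}p{0.43\textwidth}p{0.31\textwidth}@{}}
    \toprule
    Step & \citet{opazo2026} & This work\\
    \midrule
    Comparing two keys
      & Three inequalities, with the self weight dropped by nonnegativity
      & One identity, for any signs\\
    Amplification
      & Gaps of five
      & The same\\
    Tokens used
      & Two greedy constant-weight codes
      & All tokens of size at least $m/2$\\
    Linear algebra
      & Trace--Frobenius bound via singular values
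      & Cauchy--Schwarz in a basis\\
    Exponent $c_3$
      & Packing bound and distance shells
      & Binomial theorem and one count\\
    Bound $2^{m/10-6}$
      & Separate argument with entropy estimates and a numerical check at
        $m=168$
      & Immediate from $c_3>1/10$\\
    \bottomrule
  \end{tabular}
\end{table}

Second-moment rank bounds for matrices near the identity are classical; see
\citet{alon2009}.  Our count belongs to this family, but normalizes rows by
their length rather than by their diagonal entry.  The column bounds it
uses are the standard \emph{leverage scores}, which sum to the rank
\citep[Section~3.3]{cohen2015}.  They are a case of the sensitivities of
\citet{langberg2010}, and \citet{kannan2024} use them to find the keys that
can receive large attention weights.  We prove the two properties we need.

Our column scaling is the Boolean form of the usual passage between
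exponential and Gaussian kernels, used for example by
\citet{choromanski2021}.  Writing the output of a head as an average of its
outputs on other inputs is also a known device.  It underlies Viswanathan's
one-head obstruction for XOR, as described and generalized by
\citet{hsu2026}.

\section{Limitations and conclusion}

We treat one head with an affine readout.  We do not reprove the separate
results of \citet{opazo2026} on distinct tokens, multiple heads, polynomial
readouts, or finite transcripts.  We also leave open where the true
three-token exponent lies between $c_3$ and $1$.

The proof places the cost of comparison in the normalizer.  A correct head
must have denominators that decay exponentially with overlap, and that
decay alone forces exponential rank.  Negative kernel entries offer no way
around it.

\begin{thebibliography}{9}

\bibitem[Alon(2009)]{alon2009}
N.~Alon.
Perturbed identity matrices have high rank: proof and applications.
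\emph{Combinatorics, Probability and Computing}, 18:3--15, 2009.

\bibitem[Choromanski et~al.(2021)]{choromanski2021}
K.~Choromanski et~al.
Rethinking attention with Performers.
In \emph{ICLR}, 2021.

\bibitem[Cohen et~al.(2015)]{cohen2015}
M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng, and A.~Sidford.
Uniform sampling for matrix approximation.
In \emph{ITCS}, 2015. arXiv:1408.5099.

\bibitem[Hsu and Xu(2026)]{hsu2026}
D.~Hsu and M.~Xu.
Attention-based representations for multi-task computation.
arXiv:2608.04243, 2026.

\bibitem[Kannan et~al.(2024)]{kannan2024}
R.~Kannan, C.~Bhattacharyya, P.~Kacham, and D.~P. Woodruff.
LevAttention: time, space, and streaming efficient algorithm for heavy
attentions.
Preprint, 2024.

\bibitem[Katharopoulos et~al.(2020)]{katharopoulos2020}
A.~Katharopoulos, A.~Vyas, N.~Pappas, and F.~Fleuret.
Transformers are RNNs: fast autoregressive transformers with linear
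attention.
In \emph{ICML}, 2020.

\bibitem[Langberg and Schulman(2010)]{langberg2010}
M.~Langberg and L.~J. Schulman.
Universal $\varepsilon$-approximators for integrals.
In \emph{SODA}, 2010.

\bibitem[Opazo(2026)]{opazo2026}
V.~Opazo.
Three tokens force exponential feature rank in nonnegative kernel attention.
arXiv:2608.11427, 2026.

\end{thebibliography}

\appendix
\section{The phase transition: complete proofs}

We check the upper constructions, prove the lower bound, and then adapt it
to the other input settings.  No step relies on a cited result.

\subsection{Rank one and exponential features}
\label{app:upper}

\paragraph{Lengths one and two.}
Take $\phi_Q=\phi_K=1$, $v(y)=y$, and the readout
$2\ip{x_i}{a_i(X)}-|x_i|$.  A lone token $x$ outputs $|x|$, and a token $x$
accompanied by $y$ outputs $\ip{x}{y}$.  Both are exact, since
$\ip{x}{y}\le|x|$.  Every head has $r\ge1$, so
$r^\star(m,1)=r^\star(m,2)=1$.

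\paragraph{Lengths up to three.}
Take $\alpha(x,y)=6^{-\ip{x}{y}}$, $v(y)=y$, and the readout
$\ip{x_i}{a_i(X)}$.  With $d_j=\ip{x_i}{x_j}-t_i(X)\in\mathbb Z_{\ge0}$,
\[
  0\le\widehat t_i(X)-t_i(X)
  =\frac{\sum_jd_j6^{-d_j}}{\sum_j6^{-d_j}}\le\frac13.
\]
Indeed, some $d_j$ is zero, so the denominator is at least one and the
numerator has at most two nonzero terms, each at most $1/6$.
The $2^m\times2^m$ kernel matrix $A$ factors as $I\cdot A$, giving $2^m$
nonnegative features.  For strictly positive features, use $P\cdot P^{-1}A$
with an entrywise positive $P$ sufficiently close to $I$.

\subsection{Denominator decay and the double count}
\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
It remains to prove Equation~\eqref{eq:main}.  Fix a head correct at length
three.  Let $D(x,y)=\alpha(x,x)+2\alpha(x,y)$, which is a denominator and
hence nonzero.  Note that $\theta^5=1/4$ and $3/4<\theta<4/5$.

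\paragraph{Comparing two keys.}
Suppose $d=\ip{x}{y}-\ip{x}{z}\ge2$.  Let $p_{yy},p_{zz},p_{yz}$ be the
outputs at $x$ on $(x,y,y)$, $(x,z,z)$, $(x,y,z)$.  Each is a fraction with
numerator $\sum_j\alpha(x,x_j)\bigl(\beta(x)+w(x)^\top v(x_j)\bigr)$ and
denominator $\sum_j\alpha(x,x_j)$.  On the third input, each of these sums
is the mean of its values on the first two.  Thus
$\bigl(D(x,y)+D(x,z)\bigr)p_{yz}=D(x,y)p_{yy}+D(x,z)p_{zz}$, that is,
\begin{equation}
  D(x,y)\,(p_{yy}-p_{yz})=D(x,z)\,(p_{yz}-p_{zz}).
  \label{eq:identity}
\end{equation}
No overlap with $x$ exceeds $\ip{x}{x}$, so the three targets are
$\ip{x}{y},\ip{x}{z},\ip{x}{z}$.  Correctness gives $p_{yy}-p_{yz}>d-1$ and
$|p_{yz}-p_{zz}|<1$.  Therefore
\begin{equation}
  (d-1)\,|D(x,y)|\le|D(x,z)|.
  \label{eq:gap}
\end{equation}
By induction on $d$, it follows that
\begin{equation}
  |D(x,y)|\le\theta^{\,d-2}\,|D(x,z)|
  \qquad\text{if }\ip{x}{z}=0\text{ and }\ip{x}{y}=d\ge2.
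  \label{eq:decay}
\end{equation}
For $2\le d\le6$, use~\eqref{eq:gap} and $(4/3)^{d-2}\le d-1$.  For
$d\ge7$, remove five elements of $x\cap y$ from $y$ to obtain $y'$.
Then~\eqref{eq:gap} gives $|D(x,y)|\le\theta^5|D(x,y')|$, and the induction
hypothesis applies to $y'$.

\paragraph{Unit rows.}
Let $U=\{y\subseteq[m]:|y|\ge m/2\}$, so $|U|\ge2^{m-1}$.  For $z\in U$,
let $f_z\in\R^U$ be a unit vector proportional to
\[
  y\longmapsto\theta^{-|y|/2}D(z^c,y).
\]
Each $D(x,\cdot)$ is a linear combination of the constant function and the
$r$ coordinates of $\phi_K$.  So the span of the $f_z$ has an orthonormal
basis $u_1,\ldots,u_k$ with $k\le r+1$.  Put $\ell(y)=\sum_iu_i(y)^2$.  Then
\begin{equation}
  \sum_{y\in U}\ell(y)=k,
  \qquad
  f_z(y)^2\le\ell(y)\quad\text{for all }y,z\in U.
  \label{eq:leverage}
\end{equation}
The inequality is Cauchy--Schwarz applied to
$f_z(y)=\sum_i\ip{f_z}{u_i}u_i(y)$.

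\paragraph{The double count.}
The sum of $f_z(y)^2$ over all $y,z\in U$ equals $|U|$.  We split it
according to the overlap $\ip{z^c}{y}=|y\setminus z|$.

If $|y\setminus z|\ge2$, then~\eqref{eq:decay} with $x=z^c$, followed
by~\eqref{eq:leverage}, gives
\[
  f_z(y)^2
  \le\theta^{\,|z|-|y|+2|y\setminus z|-4}f_z(z)^2
  =\theta^{\,|y\sd z|-4}f_z(z)^2
  \le4\,\theta^{|y\sd z|}\ell(z).
\]
Since $\sum_{y\subseteq[m]}\theta^{|y\sd z|}=(1+\theta)^m$, these pairs
contribute at most $4k(1+\theta)^m$.

If $|y\setminus z|\le1$, use $f_z(y)^2\le\ell(y)$.  For a given $y\in U$,
the number of such sets $z\subseteq[m]$ is
\[
  (|y|+1)\,2^{m-|y|}\le(m+1)\,2^{m/2}
  \le6\,(7/6)^m(3/2)^m\le6(1+\theta)^m.
\]
These pairs therefore contribute at most $6k(1+\theta)^m$.

Altogether $2^{m-1}\le10k(1+\theta)^m$.  Since $k\le r+1\le2r$,
\[
  r\ge\frac1{40}\left(\frac2{1+\theta}\right)^m=\frac{2^{c_3m}}{40}.
\]
Finally, $2/(1+\theta)>10/9>2^{1/10}$ and $40<2^6$, which gives the second
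inequality in~\eqref{eq:main}.
\end{proof}

\subsection{Longer contexts and position-dependent maps}
\label{app:other}

\paragraph{Growing context.}
At exact length $n\ge3$, set $D(x,y)=\alpha(x,x)+(n-1)\alpha(x,y)$.  Let
$p_{yy}$ and $p_{zz}$ be the outputs when $x$ is followed by $n-1$ copies
of $y$ or of $z$, respectively.  Let $p_{yz}$ be the output when it is
followed by $n-2$ copies of $y$ and one $z$.  The numerator and denominator
on this last input are the averages of those on the first two, with weights
$(n-2)/(n-1)$ and $1/(n-1)$.  Hence the left sides of~\eqref{eq:identity}
and~\eqref{eq:gap} gain a factor $n-2$.  Every $d\ge2$ is a sum of at least
$d/3$ gaps of size two or three.  So~\eqref{eq:decay} holds with
$\theta^{d-2}$ replaced by $\eta^d$, where $\eta=(n-2)^{-1/3}$.

Repeat the double count with $U=\{y:|y|=\lfloor m/2\rfloor\}$, on which the
column scaling is constant and $2|y\setminus z|=|y\sd z|$.  Pairs with
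$|y\setminus z|\ge2$ satisfy $f_z(y)^2\le\eta^{|y\sd z|}\ell(z)$.  For each
$y\in U$, at most $1+m^2$ tokens $z\in U$ have $|y\setminus z|\le1$.  Thus
\[
  \frac{2^m}{m+1}\le|U|\le(r+1)\bigl((1+\eta)^m+1+m^2\bigr).
\]
If $n\to\infty$, then $\eta\to0$, and $r\ge2^{m-o(m)}$ follows.

\paragraph{Positions and causality.}
Return to length three and keep $x$ at the queried position.  Let $D(x,y)$
and $p_{yy}$ be the denominator and output when both other positions hold
$y$.  Then $D(x,\cdot)$ is a linear combination of the constant function
and the $r$ coordinates of the sum of those positions' key maps.

There are now two mixed inputs, one for each order of $y$ and $z$.  Their
denominators sum to $D(x,y)+D(x,z)$, and their numerators sum to
$D(x,y)p_{yy}+D(x,z)p_{zz}$.  Define $p_{yz}$ as the second sum divided by
the first, so that~\eqref{eq:identity} holds.  Because the denominators are
positive, $p_{yz}$ is a convex combination of the two mixed outputs.  It
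therefore differs by less than $1/2$ from their common target.  The rest of
Appendix~\ref{app:lower} applies as written.

\end{document}
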